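\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A Staffing Law for Electric Scooter Systems\\ with Traveling Swappers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Before a scooter's battery can be swapped, someone has to reach the scooter. We determine how many traveling \textbf{swappers} are needed, under the best routing and swapping policy, to keep the mean fraction of dead scooters below $x$. There are $N$ scooters in a square city, a battery holds $D$ levels of charge, and swaps are instantaneous. A ride uses at most one level, usage rates are bounded above and below, destinations have bounded conditional densities, and the swapper speed $v$ is at least one in natural units. Demand is otherwise arbitrary. We prove that a scalar recursion gives the optimal staff for every finite fleet, up to an additive logarithm and a factor that depends only on the demand bounds. When the permitted number of dead scooters exceeds the staff, the optimal staff has order
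\[
\frac{\sqrt N}{v}\cdot\frac{x^{-1/(2^{D+1}-2)}}{1+(D-\log_2\log_2(1/x))_+}.
\]
Thus preventive swapping can make the dead fraction doubly exponentially small in $D$. At fixed speed, $O(\sqrt N)$ swappers can keep the mean \emph{number} of dead scooters below one if and only if $D\ge\log_2\log_2N-O(1)$. As $N\to\infty$, the displayed law also holds for machines that wear out at fixed, uniformly random locations.
\end{abstract}

\section{Introduction}

A dead scooter does not come to the battery. An operator of electric scooters (e-scooters) must send a worker, called a swapper, across town to find it. How many swappers does the operator need?

Pender, Tao and Wikum \cite{PTW} posed this question and answered it with mean field and central limit theorems in a model without geography. There, each swapper completes swaps at a given rate, and picks a scooter at random with weights that favor low batteries. The resulting staff is proportional to the fleet size. They name spatial and non-stationary models as directions for future work.

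Once swappers travel, their productivity depends on the policy. A swapper who serves only dead scooters works quickly when dead scooters are everywhere, and slowly when they are rare. Good service therefore makes each swap expensive. The alternative is to swap batteries early, when targets are still close together, but this increases the number of swaps. In this paper we resolve that trade-off over all policies, up to constant factors.

The mechanism is easy to describe. Suppose that scooters enter some battery level at rate $\phi N$, and that a crew tours this level every $h$ time units. A tour contains $\phi Nh$ points and has length about $\sqrt{\phi Nh}$. A crew of total speed $\gamma\sqrt N$ can therefore sustain $h\approx\phi/\gamma^2$. Only a fraction of about $h$ of these scooters are ridden again before the crew arrives, so the next level is entered at rate about $(\phi^2/\gamma^2)N$. \emph{Each battery level squares the flow that gets through.} We show that this can be achieved at all levels at once, that no policy does better, and where the squaring stops.

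\subsection{Main Contributions of Paper}

The first three results hold under the assumptions of Section \ref{sec:assume}, and their upper bounds carry an additive logarithmic term.
\begin{itemize}
\item We characterize the optimal number of swappers by a scalar recursion (Theorem \ref{thm:main}). The constants do not depend on the fleet size, battery size, speed or target. Demand need not be stationary, independent or Markovian.
\item We solve the recursion when the permitted number of dead scooters exceeds the staff (Theorem \ref{thm:fraction}). A target $x$ uses up a reserve of $\log_2\log_2(1/x)$ battery levels.
\item We solve it, at fixed speed, for the target of at most one dead scooter on average (Theorem \ref{thm:one}). This gives a threshold at $D=\log_2\log_2N$.
\item We prove the law of Theorem \ref{thm:fraction}, as $N\to\infty$, for scooters that always return to their own uniformly located stands (Theorem \ref{thm:static}). This is a model of preventive maintenance of stationary machines.
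\end{itemize}

\subsection{Organization of Paper}

Section \ref{sec:model} discusses earlier work and defines the model. Section \ref{sec:rec} states the recursion and Section \ref{sec:closed} gives closed forms. Section \ref{sec:staff} describes the staffing algorithm, and Section \ref{sec:concl} concludes. The proofs are in the Appendix (Section \ref{sec:app}).

\subsection{Preliminaries on Tours}

We use the following theorem of Few \cite{Few}. There is an absolute constant $C_0\ge2$ such that
\begin{equation}\label{eq:few}
\text{any $n\ge1$ points in a square of side $s$ lie on a closed tour of length at most $C_0s\sqrt n$.}
\end{equation}
We also use the Chernoff bound $\PP(X\ge t)\le\exp((e-1)\E X-t)$ for binomial or Poisson $X$, and its usual lower tail counterpart. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the parameter $\kappa$ below and may change from line to line.

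\section{Stochastic Model with Traveling Swappers}\label{sec:model}

The closest earlier work, besides \cite{PTW}, concerns the dynamic traveling repairman problem of Bertsimas and van Ryzin \cite{BvR1,BvR2}. They found how waiting times scale in heavy and light traffic when requests arrive as a Poisson process. This essentially corresponds to $D=1$, and our Proposition \ref{prop:rate} extends their bounds to requests that move and whose arrivals depend on the policy. Pavone, Smith, Bullo and Frazzoli \cite{PSBF} treat $K$ priority classes by separate tours, with a heavy traffic delay guarantee of $2K^2$. Cachon, Cetin and Yu \cite{CCY} show how flexible service locations change the scaling. In these models the arrival rates are given. In ours, the arrivals to one class are the service failures of the class above it.

Routing with advance warnings is studied as the traveling maintainer problem with alerts \cite{daCosta,VJK}, using heuristics and reinforcement learning. Staffing with rechargeable servers and no geography is studied in \cite{FQP}. We know of no earlier result that gives the optimal staff as a function of the number of warning levels. Double logarithms are familiar from the power of two choices, and our upper bound borrows the layered induction of Azar, Broder, Karlin and Upfal \cite{ABKU}. Here the squaring comes from the square root in \eqref{eq:few}. Proposition \ref{prop:curve} is a standard first moment bound from the theory of greedy paths and animals \cite{CGGK,Martin}; see \cite{BSV} for the sharp weighted theory.

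\begin{table}[ht]
\centering
\caption{Summary of Notation}
\begin{tabular}{cl}
\hline\hline
$N\ge2$ & Number of scooters\\
$D\ge1$ & Level of a full battery; level $0$ is dead\\
$v\ge1$ & Speed of a swapper\\
$\kappa\ge1$ & Bound on the irregularity of demand\\
$x\in(0,1/2]$ & Target fraction of dead scooters\\
$Q_k(t)$ & Number of scooters at level $k$ \emph{or lower} at time $t$\\
$N^*(x)$ & Optimal number of swappers\\
\hline
\end{tabular}
\end{table}

\subsection{Modeling Assumptions}\label{sec:assume}

The city is $[0,1]^2$. Each scooter has a location and a level in $\{0,\dots,D\}$. The initial state is arbitrary.

\paragraph{Customer Arrival (battery usage):} Each scooter carries an independent Poisson clock of rate one. Each ring is independently declared \emph{forced} with probability $1/\kappa$. At a forced ring, a live scooter is ridden and loses one level. At any other ring, an arbitrary non-anticipating rule decides whether it is ridden and, if so, whether it loses one level or none. Thus a live scooter is ridden at rate at most $1$ and loses levels at rate at least $1/\kappa$. Dead scooters stay where they are. Rides are instantaneous, as in the first model of \cite{PTW}.

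\paragraph{Destinations:} Given the past, the scooter being ridden and its new level, the destination has a density bounded by $\kappa$. It may otherwise depend on the origin, the time of day and the whole history.

\paragraph{Swappers:} Swappers move at speed at most $v$. A swapper at the location of a scooter may instantly reset its level to $D$. A policy is any non-anticipating, possibly randomized, rule for moving and swapping. We define $N^*(x)$ as the least number of swappers for which some policy achieves
\begin{equation}\label{eq:target}
\limsup_{T\to\infty}\frac1T\int_0^T\E Q_0(t)\,dt\le xN.
\end{equation}

\paragraph{Remark:} The condition $v\ge1$ says that a swapper can drive the width of the city in the mean time between two rings of one clock. The model also covers battery matrices $P$ as in \cite{PTW}, where a ride may skip several buckets. Let $d(k)$ be the least number of rides that can lead from bucket $k$ to an unusable bucket. If $d$ is finite and nondecreasing, it serves as the level, with $1/\kappa$ at most the smallest positive entry of $P$. So $D$ is the \emph{least} number of rides that can exhaust a battery.

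\section{A Recursion for the Optimal Number of Swappers}\label{sec:rec}

For real $m\ge1$ and $n\ge0$, define
\[
g_m(n)=v\min\{m\sqrt n,\ \sqrt m\,n\}.
\]
This is the order of the rate at which $m$ swappers can serve a standing population of $n$ targets. When $n\ge m$, each swap takes a drive of about $n^{-1/2}$. When $n\le m$, each target waits for a drive of about $m^{-1/2}$. Consider the recursion
\begin{equation}\label{eq:rec}
n_0=xN,\qquad n_{k+1}=n_k+g_m(n_k),
\end{equation}
and let $M(x)$ be the least $m\ge1$ for which $n_D\ge N$.

\begin{theorem}[Staffing Law]\label{thm:main}
Under the assumptions of Section \ref{sec:assume}, for all $N\ge2$, $D\ge1$, $v\ge1$ and $0<x\le1/2$,
\[
c\,M(x)\ \le\ N^*(x)\ \le\ C\left(M(x)+\log\frac{Nv}{x}\right),
\]
where $c$ and $C$ depend only on $\kappa$. The lower bound holds for each demand process, even if the operator knows its law. The upper bound is attained by a policy that knows only $\kappa$ about that law.
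\end{theorem}

\begin{proof}
The full proof is in the Appendix. It has three steps.
\begin{itemize}
\item[1).] (Proposition \ref{prop:rate}) Under any policy, the swap rate at levels $k$ and below is at most a constant times $g_m$ of their mean population. Flow balance then gives the lower bound.
\item[2).] (Propositions \ref{prop:territory} and \ref{prop:sweep}) A suitable crew turns a bound on the population of one level into a bound for a lower level.
\item[3).] The crew sizes can be taken to be summable, which removes any dependence of $C$ on $D$.\qedhere
\end{itemize}
\end{proof}

\section{Closed Form Staffing Laws}\label{sec:closed}

Define
\[
\Phi(D,x)=\frac{x^{-1/(2^{D+1}-2)}}{1+(D-\log_2\log_2(1/x))_+}.
\]
The following three theorems are proved in the Appendix.

\begin{theorem}[Few Dead Scooters]\label{thm:fraction}
In the setting of Theorem \ref{thm:main}, $N^*(x)\ge c\,\Phi(D,x)\sqrt N/v$. If $xN\ge\max\{1,3\Phi(D,x)\sqrt N/v\}$, then also
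\[
N^*(x)\le C\left(\Phi(D,x)\frac{\sqrt N}{v}+\log\frac{Nv}{x}\right).
\]
\end{theorem}

In particular, fix $D$, $v$ and a sufficiently large $\gamma$, and let $N\to\infty$ with $\gamma\sqrt N/v$ swappers. Then the best dead fraction lies between $(c/\gamma)^{2^{D+1}-2}$ and $(C/\gamma)^{2^{D+1}-2}$.

\begin{theorem}[Almost No Dead Scooters]\label{thm:one}
In the setting of Theorem \ref{thm:main}, let $D\ge2$ and $0<\epsilon\le1$, and put
\[
\Psi=\frac{N^{\frac12+\frac1{2^D-2}}}{1+(D-1-\log_2\log_2N)_+}.
\]
Then $c\Psi\le N^*(\epsilon/N)\le C(\Psi+\log N)$, with constants that depend only on $\kappa$, $v$ and $\epsilon$. Hence, when these are fixed, $N^*(\epsilon/N)=O(\sqrt N)$ if and only if $D\ge\log_2\log_2N-O(1)$.
\end{theorem}

The density bound excludes round trips. The next theorem shows that the law does not depend on rides scattering the scooters.

\begin{theorem}[Round Trips]\label{thm:static}
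Suppose instead that the scooters have independent uniform locations that never change, and that a live scooter loses a level at every ring. There are absolute constants $c,C$ such that, for fixed $D$, $v$ and $0<x\le1/2$ and all sufficiently large $N$,
\[
c\,\Phi(D,x)\sqrt N/v\le N^*(x)\le C\,\Phi(D,x)\sqrt N/v.
\]
\end{theorem}

\section{Insights for Staffing Swappers}\label{sec:staff}

Our policy uses two kinds of crews. Both start work at time $2$, when they have had time to take their positions.

A \emph{territory crew} has a level $k<D$, a budget $b\ge1$ and a size $p$ that is a perfect square. The city is divided into $p$ equal square cells with one swapper each. Put
\[
q=\lceil b/p\rceil,\qquad h=2C_0\sqrt{q/p}\,/v.
\]
The crew works in rounds of length $h$. At the start of a round, each swapper lists the $q$ longest parked scooters of level at most $k$ in its cell, or all of them if there are fewer. It visits their locations, which is possible by \eqref{eq:few}, and swaps those that are still there.

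A \emph{sweeping crew} works in phases. In each phase it tries to reach every scooter once, whatever its level. The details are in Proposition \ref{prop:sweep}.

\begin{algorithm}\label{alg}
Given a target $x$, proceed as follows. The constants $C_1,R_0$ and the crew sizes are specified in the Appendix.
\begin{enumerate}
\item Find $M(x)$ by bisection. Set $m=M(x)+C_1\log(Nv/x)$ and $W=m^2v^2$. Lower $n_0$ in \eqref{eq:rec} until $n_D=N$.
\item Let $r$ be the least $k<D$ with $n_k>W$, or $r=D$ if there is none. Put $R=D-r$. If $R>R_0$, hire a sweeping crew. If $1\le R\le R_0$, hire a territory crew for level $r$ with budget $W/2$.
\item For each $k<r$ with $n_k>m$, hire a territory crew for level $k$ with budget $b_k=\max\{2^{k-r}n_k,m/2\}$.
\item If some $k<r$ has $n_k\le m$, let $k_0$ be the largest such $k$. Hire one territory crew for level $k_0$ with budget $m/2$.
\end{enumerate}
\end{algorithm}

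Table \ref{tab} shows how quickly warning levels pay off. The first entry of its last row comes directly from Theorem \ref{thm:main}.

\begin{table}[ht]
\centering
\caption{Order of the optimal staff as $N\to\infty$, for fixed $D$, $v$ and $\kappa$}\label{tab}
\begin{tabular}{l|ccccc}
\hline\hline
$D$ & 1 & 2 & 3 & 4 & 5\\
\hline
$N^*(x)/\sqrt N$ & $x^{-1/2}$ & $x^{-1/6}$ & $x^{-1/14}$ & $x^{-1/30}$ & $x^{-1/62}$\\
$N^*(1/N)$ & $N^2$ & $N$ & $N^{2/3}$ & $N^{4/7}$ & $N^{8/15}$\\
\hline
\end{tabular}
\end{table}

Early swaps are essential for these gains. Under \eqref{eq:target} the fleet loses levels at rate at least $N/(2\kappa)$. A policy that swaps only dead scooters must therefore swap them at rate at least $N/(2\kappa D)$. By Proposition \ref{prop:rate}, it needs at least $c\sqrt{N/x}/(vD)$ swappers, so its exponent of $x$ never improves.

Finally, \cite{PTW} uses the constraint $\PP(Q_0>xN)\le\epsilon$. If this probability is averaged over time and $x+\epsilon\le1/2$, the optimal staff lies between $N^*(x+\epsilon)$ and $N^*(x\epsilon)$. The first bound uses $Q_0\le N$ and the second uses Markov's inequality.

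\section{Conclusion}\label{sec:concl}

We have found the order of the optimal number of traveling swappers. Scooters with plenty of charge are handled by sweeping, the next levels by tours that square the flow, and the last levels by individual dispatch.

Several questions remain open. Our constants are not sharp, so the results are scaling laws rather than calibrated staffing numbers. A positive swapping time would add a workload linear in $N$. If one ride can drain a full battery, then $D=1$, and our constants depend on the probability of such a ride. Lastly, riders who always take the nearest scooter, as proposed in \cite{PTW}, generate usage rates that are not bounded uniformly in $N$. Our theorems do not cover that rule.

\section{Appendix}\label{sec:app}

A \emph{stay} begins when a ride ends, and lasts until that scooter is next ridden or swapped. Its level and location are constant. Apart from the initial state, every scooter below level $D$ is in a stay. The initial state accounts for at most $N$ swaps at these levels and does not affect long run rates.

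\subsection*{Proof of Lower Bound Results}

Fix a policy with $m\ge1$ swappers. Choose a sequence $T\to\infty$ along which $T^{-1}\int_0^T\E Q_k\,dt$ converges to a limit $\bar Q_k$ for every $k$. We may assume that the expected number of swaps at levels $0,\dots,k$ per unit time also converges, to $S_k$, for each $k<D$. Rates below are expected totals per unit time along this sequence.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
We use Proposition \ref{prop:rate}, stated after this proof. Scooters drop from level $k+1$ to level $k$ at rate at least $(\bar Q_{k+1}-\bar Q_k)/\kappa$, and they leave $\{0,\dots,k\}$ only by swaps. Since $g_{A^2m}\ge Ag_m$ for $A\ge1$,
\[
\bar Q_{k+1}\le\bar Q_k+\kappa S_k\le\bar Q_k+g_{Cm}(\bar Q_k).
\]
The right side is increasing in $\bar Q_k$, and $\bar Q_D=N$. So $\bar Q_0\le xN$ implies $M(x)\le Cm$.
\end{proof}

\begin{proposition}[Bounding the Swap Rate]\label{prop:rate}
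For every policy and every $k<D$, we have $S_k\le Cg_m(\bar Q_k)$.
\end{proposition}

\begin{proof}
Assume $S=S_k>0$, fix any $n>\bar Q_k$, and put $a=2n/S$. We consider only stays of level at most $k$. Call a swap \emph{prompt} if it ends a stay of age at most $a$. Every other swap of a stay accounts for at least $a$ units of $\int Q_k\,dt$, so these occur at rate at most $n/a=S/2$. Hence prompt swaps occur at rate at least $S/2$.

Let stay $i$ begin at time $t_i$. If its level is zero, put $\theta_i=a$. Otherwise, let $\theta_i$ be the minimum of $a$ and the time until the scooter's next forced ring. A prompt swap of stay $i$ must occur during $[t_i,t_i+\theta_i]$.

Stays end by swaps or rides, so they begin at rate at most $S+n$. Dead stays end only by swaps, so they begin at rate at most $S$. Therefore $\sum_i\theta_i$ grows at rate at most
\begin{equation}\label{eq:theta}
Sa+(S+n)\min\{a,\kappa\}\le(4+\kappa)n.
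\end{equation}
Future rings are independent of the past. Each destination therefore still has conditional density at most $\kappa$ if all clocks and their marks are revealed in advance. With this information, $\theta_i$ is known before the location of stay $i$ is drawn.

\emph{The second branch of $g_m$.} A prompt swap requires stay $i$ to begin within distance $v\theta_i$ of a swapper. This has conditional probability at most $\kappa\pi mv^2\theta_i^2\le\kappa\pi mv^2a\theta_i$. By \eqref{eq:theta}, $S/2\le Cmv^2an$, which gives
\begin{equation}\label{eq:light}
S\le Cv\sqrt m\,n.
\end{equation}

\emph{The first branch of $g_m$.} Divide time into windows of length $w=1/(v\sqrt m)\le1$. For each window, list in order of $t_i$ the stays for which $[t_i,t_i+\theta_i]$ meets the window. Stay $i$ appears on at most $\theta_i/w+2$ lists. By \eqref{eq:theta} and \eqref{eq:light}, the expected list length, averaged over windows, is in the limit at most
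\[
(4+\kappa)n+2w(S+n)\le Cn.
\]
Membership of a list is decided before the location is drawn. So the listed locations, followed by independent uniform points, satisfy the hypothesis of Proposition \ref{prop:curve} below.

During a window each swapper travels at most $m^{-1/2}$. Take a tour through the $m$ starting positions, and traverse each swapper's path in both directions. By \eqref{eq:few}, this gives one curve of length at most $(C_0+2)\sqrt m$ through all the prompt swaps of the window. Proposition \ref{prop:curve} and Jensen's inequality give $wS/2\le C\sqrt{mn}$, that is, $S\le Cmv\sqrt n$. Now let $n\downarrow\bar Q_k$.
\end{proof}

\begin{proposition}[Points on a Short Curve]\label{prop:curve}
Let $X_1,X_2,\dots$ be random points of $[0,1]^2$, each with conditional density at most $\kappa$ given the earlier ones. Let $\Lambda\ge1$, and let $V_n$ be the largest number of $X_1,\dots,X_n$ on a curve of length at most $\Lambda$. For any random integer $\nu\ge0$, which may depend on the points,
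\[
\E V_\nu\le C\Lambda\sqrt{\E\nu}.
\]
\end{proposition}

\begin{proof}
Any $j$ of the points have joint density at most $\kappa^j$, and $\int_{\mathbb R^2}e^{-\lambda|z|}dz=2\pi/\lambda^2$. Take $\lambda_n=\sqrt{2\pi e\kappa n}$. Summing over ordered $j$-tuples, we obtain
\[
\PP(V_n\ge j)\le(\kappa n)^je^{\lambda_n\Lambda}(2\pi/\lambda_n^2)^{j-1}=\kappa n\,e^{\lambda_n\Lambda-j+1}.
\]
Thus $Z=\sup_{n\ge1}(V_n-\lambda_n\Lambda-1-\log(2\kappa n^3))_+$ satisfies $\PP(Z>z)\le e^{-z}$. We have $V_\nu\le(C\Lambda+Z)\sqrt\nu$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection*{Proof of Upper Bound Results}

The next two propositions hold whatever the other crews do, since additional swaps only end stays and raise levels.

\begin{proposition}[Territory Crews]\label{prop:territory}
There is a constant $C_2$ with the following property. Let $a>0$, and let a territory crew for level $k$ with budget $b$ have size
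\begin{equation}\label{eq:size}
p\ge C_2\left(\frac{a}{v\sqrt b}+\frac{a^2}{v^2b^2}\right).
\end{equation}
Put $\tau=(2N+p+1)h$. For all $2\le s<t$,
\[
\PP\Big(\sup_{[s,t]}Q_{k+1}\le a,\ \sup_{[s+\tau,t]}Q_k>b\Big)\le\Big(1+\frac{t-s}{h}\Big)e^{1-b/2}.
\]
\end{proposition}

\begin{proof}
We have $h\le2C_0\sqrt{b+p}/(pv)$. Considering $p\le b$ and $p>b$ separately, we see that \eqref{eq:size} gives $\kappa ah\le b/20$ when $C_2$ is large. Put
\[
\alpha=\kappa ah/p\le b/(20p)\le q/20.
\]
A stay of level at most $k$ can be started only by a scooter of level at most $k+1$. While $Q_{k+1}\le a$, such stays therefore begin in each cell with intensity at most $\kappa a/p$, and never in two cells at once. Keep only those that begin while $Q_{k+1}\le a$, and add artificial arrivals to bring each intensity up to exactly $\kappa a/p$. The results are independent Poisson processes.

Number the rounds that start in $[s,t]$ by $j=0,1,\dots$. For a given cell, let $A_j$ be the Poisson count in round $j$, which has mean $\alpha$, and set
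\[
Z_0=N,\qquad Z_{j+1}=(Z_j-q)_++A_j.
\]
Every listed scooter is swapped or ridden by the end of its round. So, on the event $\sup_{[s,t]}Q_{k+1}\le a$, the cell holds at most $Z_j+A_j$ scooters of level at most $k$ during round $j$, up to time $t$.

Let $\phi_j=\E e^{Z_j}-1$. We have $e^{(z-q)_+}-1\le e^{-q}(e^z-1)$ for $z\ge0$, and $\E e^{A_j}\le e^{2\alpha}$. Hence
\[
\phi_{j+1}\le e^{2\alpha}-1+e^{2\alpha-q}\phi_j\le e^{2\alpha}-1+\tfrac12\phi_j.
\]
For $j\ge2N+p$ this gives $1+\phi_j\le1+2(e^{2\alpha}-1)+1/p\le e^{4\alpha+1/p}$, and so
\begin{equation}\label{eq:mgf}
\E e^{Z_j+A_j}\le e^{6\alpha+1/p}.
\end{equation}
By independence, the sum over the $p$ cells exceeds $b$ with probability at most $e^{6p\alpha+1-b}\le e^{1-b/2}$. A union bound over rounds completes the proof.
\end{proof}

\begin{proposition}[Sweeping Crews]\label{prop:sweep}
There are absolute constants $A,R_0$ with the following property. Let $m\ge1$, $W=m^2v^2$, $R_0<R\le D$ and $N\le4R^2W$. A crew of $\lceil Am\rceil$ swappers can work in phases of length $3\lfloor R/24\rfloor$ so that, in each phase after the first, $Q_{D-R}\le W/2$ throughout the phase with probability at least $1-Re^{-cW}$.
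\end{proposition}

\begin{proof}
A phase has $J=\lfloor R/24\rfloor$ rounds of length $3$. All scooters are unmarked at the start of a phase. A scooter is swapped and marked when the crew reaches it.

Suppose that $n$ scooters are unmarked at the start of a round. Cut a tour through them into at most $\lceil C_0\sqrt n/v\rceil$ arcs of length at most $v$. Assign the swappers to the arcs with the most scooters. Since $v\ge1$, each swapper can reach its arc and cover it within the round. Take $A\ge C_0$. If $n\ge W/4$, there are at most $2C_0\sqrt n/v$ arcs, so the number of targeted scooters is at least
\[
\min\{n,\ A\sqrt{Wn}/(2C_0)\}\ge W/4.
\]
A target whose clock is silent during the round gets marked. These events are independent and have probability $e^{-3}$. With probability at least $1-e^{-cW}$, at least $1/50$ of the targets are therefore marked. In that case $z=\sqrt{n/W}$ decreases by at least $\frac1{100}\min\{z,A/(2C_0)\}$.

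Initially $z\le2R$. So $z<1/2$ after at most $400C_0R/A+100\log(4R)+1$ such rounds. This is at most $J$ if $A$ and $R_0$ are large. Thus at most $W/4$ scooters end the phase unmarked, except with probability $Je^{-cW}$.

A scooter marked in this phase can be at level $D-R$ or lower during the next phase only if its clock rings $R$ times in the two phases. They last at most $R/4$ in total, so this has probability at most $e^{-R/2}$. The number of such clocks is binomial with mean at most $4R^2We^{-R/2}\le W/16$, for large $R_0$. It exceeds $W/4$ with probability at most $e^{-W/8}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
We follow Algorithm \ref{alg}, with $C_1\ge1$ to be chosen last. Then $m\ge2$, $0<n_0\le xN$ and $n_D=N$. For $k<r$ we have $n_k\le W$, so $g_m(n_k)\ge n_k$ and
\begin{equation}\label{eq:double}
2n_k\le n_{k+1}\le2g_m(n_k).
\end{equation}

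\emph{The crew in step 2.} Suppose $R\ge1$. Each step of \eqref{eq:rec} raises $\sqrt{n_k}$ by at most $mv/2$, so $\sqrt N\le\sqrt{n_r}+Rmv/2$. If $r\ge1$, then $n_r\le2W$ by \eqref{eq:double}. If $r=0$, then $n_r\le N/2$. In both cases
\begin{equation}\label{eq:NR}
N\le4R^2W.
\end{equation}
If $R>R_0$ we apply Proposition \ref{prop:sweep}. Otherwise we apply Proposition \ref{prop:territory} with $a=N$ and $b=W/2$, for which the right side of \eqref{eq:size} is at most $Cm$. Either way, $Cm$ swappers enforce $Q_r\le W/2\le n_r/2$, with the error probabilities given there. If $R=0$, then $Q_r=N=n_r$. In all cases we set $b_r=n_r$.

\emph{The crews in step 3.} Write $\beta_k=b_k/n_k$. Then $\beta_r=1$, and for the levels in this step
\[
\beta_k=\max\{2^{k-r},m/(2n_k)\}\le\tfrac12,\qquad\beta_{k+1}\le2\beta_k.
\]
Apply Proposition \ref{prop:territory} with $a=b_{k+1}$ and $b=b_k$. By \eqref{eq:double}, $a\le4\beta_kmv\sqrt{n_k}$, and therefore
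\[
\frac{a}{v\sqrt b}\le4m\sqrt{\beta_k},\qquad\frac{a^2}{v^2b^2}\le\frac{16m^2}{n_k}\le32m\beta_k.
\]
So a crew of at most $Cm\sqrt{\beta_k}+1$ swappers suffices. Over these levels $n_k$ exceeds $m$ and at least doubles at each step. There are thus at most $\log_2N$ of them, and
\[
\sum_k\sqrt{\beta_k}\le\sum_k2^{(k-r)/2}+\sum_k\sqrt{m/n_k}\le C.
\]
Together these crews have at most $Cm$ swappers.

\emph{The crew in step 4.} Here $b=m/2$ and $a=b_{k_0+1}\le n_{k_0+1}\le2vm^{3/2}$. Choose a perfect square $p\in[A'm,4A'm]$ with $A'$ a large constant. Then \eqref{eq:size} holds, $q=1$, and the round length satisfies
\begin{equation}\label{eq:eta}
(2+\kappa)h\le\frac1{2(1+v\sqrt m)}.
\end{equation}
The whole staff is now at most $Cm$.

\emph{The budgets hold together.} Fix a large time $t$, and let $\tau^*$ be the sum of the delays $\tau$ of the territory crews. Apply the propositions from the top level down, beginning on the interval $[t-\tau^*,t]$. After each territory crew, advance the left endpoint by that crew's delay. The number of crews, $\tau^*$ and all the values $1/h$ are at most $(Nmv)^C$, and $R\le N$. Every budget is at least $m/2$. Hence the probability that some budget is exceeded at time $t$ is at most
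\[
\delta=(Nmv)^Ce^{-cm}.
\]
These constants do not depend on $C_1$, so we can choose $C_1$ to make $N^2\delta\le xN/2$.

Now let $\bar Q_k$ denote the upper limit of the time average of $\E Q_k$. It remains to show that
\begin{equation}\label{eq:goal}
\bar Q_0\le n_0/2+N^2\delta.
\end{equation}
If step 4 is not used, the budget for level $0$ is at most $n_0/2$, and \eqref{eq:goal} follows.

\emph{The lowest levels.} Suppose that step 4 is used. Consider a new stay of level at most $k_0$ that finds $Z$ other such scooters in its cell. They are served in order of arrival, so the stay lasts at most $(Z+2)h$. The density bound shows that the conditional mean of $Z$ is at most
\[
\kappa Q_{k_0}/p\le\kappa\big(1+N\mathbf 1\{Q_{k_0}>m/2\}\big).
\]
For $k\le k_0$, stays of level at most $k$ begin with intensity at most $Q_{k+1}$. Adding up their durations gives
\[
\bar Q_k\le(2+\kappa)h\,(\bar Q_{k+1}+N^2\delta).
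\]
We know that $\bar Q_{k_0+1}\le n_{k_0+1}+N\delta$, and that $n_{k+1}=(1+v\sqrt m)n_k$ for $k\le k_0$. By \eqref{eq:eta} and downward induction, $\bar Q_k\le n_k/2+N^2\delta$ for all $k\le k_0$. This proves \eqref{eq:goal}.
\end{proof}

\subsection*{Proof of Closed Form Results}

With $F_k=n_k/N$ and $\gamma=mv/\sqrt N$, the first branch of \eqref{eq:rec} becomes
\begin{equation}\label{eq:F}
F_0=x,\qquad F_{k+1}=F_k+\gamma\sqrt{F_k}.
\end{equation}
Let $\gamma^*(D,x)$ be the least $\gamma$ for which $F_D\ge1$.

\begin{proposition}[Solving the Recursion]\label{prop:solve}
There is an absolute $c>0$ such that $c\,\Phi(D,x)\le\gamma^*(D,x)\le3\Phi(D,x)$ for all $D\ge1$ and $0<x\le1/2$.
\end{proposition}

\begin{proof}
Write $\ell=\log_2\log_2(1/x)$, $\rho=1+(D-\ell)_+$ and $\xi=x^{-1/(2^{D+1}-2)}\ge1$, so that $\Phi=\xi/\rho$.

\emph{Upper bound.} From $F_{k+1}\ge\gamma\sqrt{F_k}$ we get $F_k/\gamma^2\ge(x/\gamma^2)^{2^{-k}}$. So $\gamma=\xi$ gives $F_D\ge1$, which settles the case $\rho<3$. If $\rho\ge3$, take $\gamma=3/\rho\le1$. At $k=\lceil\ell\rceil\le D$ we have $F_k\ge\gamma^2/2$. Once $\sqrt{F_k}\ge\gamma/3$, every step raises $\sqrt{F_k}$ by at least $\gamma/3$. Hence $\sqrt{F_D}\ge\gamma(2+D-\lceil\ell\rceil)/3\ge\gamma\rho/3=1$.

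\emph{Lower bound.} The variables $z_k=F_k/(4\gamma^2)$ satisfy
\begin{equation}\label{eq:z}
z_{k+1}=z_k+\tfrac12\sqrt{z_k}\le\sqrt{z_k}\qquad\text{whenever }z_k\le\tfrac14.
\end{equation}
First take $\gamma=\max\{\gamma^*,1\}$. Then \eqref{eq:z} applies until $F_k$ reaches $1$, so $1/(4\gamma^2)\le(x/(4\gamma^2))^{2^{-D}}$. This says $2\gamma\ge\xi$. If $\gamma^*\ge1$ we are done. Otherwise $\xi\le2$, and it suffices to prove $\gamma^*\ge c/\rho$.

Now take $\gamma=\gamma^*$. Each step raises $\sqrt{F_k}$ by at most $\gamma/2$, so $\gamma\ge1/(2D)$. If $\ell<1$ or $x>D^{-4}$, then $\rho\ge cD$ and we are done. Otherwise $x\le16\gamma^4$, so $z_0\le\sqrt x=2^{-2^{\ell-1}}$. By \eqref{eq:z}, $z_k\le1/2$ at $k=\min\{D,\lfloor\ell\rfloor-1\}$. Since $D-k\le\rho+1$,
\[
1=\sqrt{F_D}\le\sqrt2\,\gamma+(\rho+1)\gamma/2\le3\rho\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fraction}]
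We have $g_m(n)\le mv\sqrt n$, with equality when $n\ge m$. Thus $M(x)\ge\gamma^*\sqrt N/v$ always, and $M(x)\le\max\{1,3\Phi\sqrt N/v\}$ under the stated condition. Apply Proposition \ref{prop:solve} and Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Note that $\Psi=\sqrt N\,\Phi(D-1,1/N)$. First let $\epsilon=1$. Then $n_0=1$, $n_1=1+v\sqrt m$ and
\[
1+vm\le n_2\le1+3v^2m.
\]
All later steps use the first branch. One step of \eqref{eq:F} from $1/N$ gives $NF_1=1+\gamma\sqrt N$. So $n_D/N$ lies between the values of $F_{D-1}$ for $\gamma=vm/\sqrt N$ and for $\gamma=3v^2m/\sqrt N$. Proposition \ref{prop:solve} gives
\[
c\Psi/v^2\le M(1/N)\le\max\{1,3\Psi/v\}.
\]
For general $\epsilon$, one step from $n_0=\epsilon$ with parameter $4m/\epsilon^2$ reaches at least $2v\sqrt m\ge1+v\sqrt m$. Hence $M(1/N)\le M(\epsilon/N)\le4\epsilon^{-2}M(1/N)$, and Theorem \ref{thm:main} gives both bounds. Finally, $\Psi/\sqrt N$ is bounded exactly when $2^{-D}\log_2N$ is bounded.
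\end{proof}

\subsection*{Proof of Round Trip Results}

\begin{proof}[Proof of Theorem \ref{thm:static}]
\emph{Lower bound.} The policy can now influence where the low scooters are, so we use sets of scooters that are defined by the clocks alone. Consider $m$ swappers and put $\gamma=mv/\sqrt N$. We may assume that $\gamma$ stays bounded.

Fix an integer $0\le J\le D$ and $0<\theta\le1/8$. Starting at any time, mark out consecutive stages $0,\dots,J$. Their lengths are $t_0=10(D-J)$ and, for $j\ge1$, the solution of $1-e^{-t_j}=4\theta^{2^{j-1}}$. Let $H_0$ be the set of scooters with at least $D-J$ rings in stage $0$. Let $H_j$ consist of the members of $H_{j-1}$ with a ring in stage $j$. The probability $\pi_j$ of belonging to $H_j$ satisfies
\[
\pi_0\ge0.8,\qquad\pi_j=\pi_04^j\theta^{2^j-1},\qquad t_j/\sqrt{\pi_j}\le9\cdot2^{-j}\sqrt\theta\quad(j\ge1).
\]
A member of $H_J$ that is never swapped during the stages is dead at their end.

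The set $H_j$ is independent of the locations. Join the swappers' paths in stage $j$ into one curve, as in Proposition \ref{prop:rate}. By Proposition \ref{prop:curve}, they visit at most $C(mvt_j+\sqrt m)\sqrt{N\pi_j}$ members of $H_j$ in expectation. Given the history to the end of stage $j$, each such member belongs to $H_J$ with probability $\pi_J/\pi_j$. Summing over $j$, we find that the expected dead fraction at the end is at least
\[
\pi_J\big(1-C\gamma(D-J+\sqrt\theta)-o(1)\big),
\]
uniformly in the starting time and the policy. For large $N$, the target therefore requires
\[
\gamma\ge\frac{c}{D-J+\sqrt\theta}\qquad\text{whenever }x<0.7\cdot4^J\theta^{2^J-1}.
\]
Let $\ell,\rho,\xi$ be as in Proposition \ref{prop:solve}. If $\xi^{-2}\le1/8$, take $J=D$ and $\theta=\xi^{-2}$ to get $\gamma\ge c\xi$. Otherwise take $\theta=1/8$ and $J=\min\{D,(\lfloor\ell\rfloor-2)_+\}$. The condition on $x$ holds and $D-J\le\rho+2$, so $\gamma\ge c/\rho$. In both cases $\gamma\ge c\Phi$.

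\emph{Upper bound.} Use Algorithm \ref{alg} with $m=3\Phi\sqrt N/v$. For large $N$, every $n_k$ is a fixed positive multiple of $N$. So step 4 is not used, and $b_k=2^{k-r}n_k$. For $k<r$, let the crew size $p_k$ be the least power of $4$ that is at least $A2^{(k-r)/2}m$, where $A$ is a large absolute constant. These sizes satisfy \eqref{eq:size} with $\kappa=2$ and sum to at most $Cm$. Each cell of crew $k$ is a union of cells of crew $k+1$. Below, ``with high probability'' means except with probability $e^{-\Omega(\sqrt N)}$ on any late time interval of polynomial length.

If $R\ge1$, replace the crew of step 2 by $\lceil Am\rceil$ swappers who shuttle along equal arcs of one tour through all scooters. By \eqref{eq:NR}, each scooter is swapped at least once every $\sigma=4C_0R/A$ time units. A scooter that is at level $r$ or lower during a given interval of length $\sigma$ must have $R$ rings in that interval and the preceding one. This has probability at most $(2\sigma)^R/R!\le1/(16R^2)$ for large $A$. These events are independent of each other and of the locations, and their expected number is at most $W/4$. So $Q_r\le W/2$ with high probability. If $r\ge1$, Chernoff's bound also shows that, with high probability, each cell of crew $r-1$ holds at most $2n_r/p_{r-1}$ scooters of level at most $r$. The last statement also holds when $R=0$, because the locations are uniform.

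Suppose that each cell of crew $k$ holds at most $2b_{k+1}/p_k$ scooters of level at most $k+1$. Then stays of level at most $k$ begin in each cell with intensity at most $2b_{k+1}/p_k$. This was the only use of the density bound in the proof of Proposition \ref{prop:territory}. By \eqref{eq:mgf}, after the delay $\tau$ a given cell holds more than $b_k/p_k$ scooters of level at most $k$ in a given round with probability at most $e^{1-b_k/(2p_k)}$. Since $b_k/p_k$ has order $\sqrt N$, a union bound and downward induction give $Q_0\le n_0/2\le xN/2$ with high probability. This implies \eqref{eq:target} for large $N$.
\end{proof}

\end{document}
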